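# When Marginalizability Bounds the Nash Gap: A Short Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

In a general-sum game, low regret alone does not make the average strategy an approximate Nash equilibrium. The main theorem of Sychrovský et al. (2025) asserts that it does when the terminal outcomes are nearly uncorrelated. That theorem cannot be proved as printed, because Li and Huang (2026) found a three-player counterexample. We prove it, with its original hypothesis and constant, on every game tree where it is true for all utilities and chance probabilities. The proof takes a few lines and uses one test function and Pinsker's inequality. It treats two-player extensive-form games and $n$-player normal-form and Bayesian games together. On every tree that it does not cover, we construct a counterexample.

## 1 Introduction

A Nash equilibrium requires the players to randomize independently. Regret minimizers do so within each iteration, but their time-averaged play can be correlated. Averaging each player's strategy separately removes this correlation, and may create profitable deviations.

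Sychrovský et al. (2025) measure the removed correlation by a KL divergence between two distributions over terminals, and meta-learn regret minimizers that keep it small. Their Theorem 1 states that if this divergence is at most $\epsilon$, regret is $\mathcal O(\sqrt T)$, and utilities are at most $M$ in absolute value, then the average profile satisfies

$$
\mathrm{NashGap}(\overline\sigma^T)\le \mathcal O(1/\sqrt T)+2M\sqrt{2\epsilon}. \tag{1}
$$

The statement covers extensive-form games with any number of players, and in that generality it is false. In this work, we determine the game trees on which it holds and give one short proof for all of them.

### 1.1 Related Work

The original argument for (1) has two stages. The first handles normal-form games, using an entropy lemma on total correlation and two applications of Pinsker's inequality. The second passes to extensive form through Kuhn's theorem, an assignment of pure profiles to terminals, and the elimination of chance as a player. The second stage is invalid; see Section 4.2.

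The closest work to ours is Li and Huang (2026). For two players, they prove (1) with the better term $M\sqrt{2\epsilon}$, using only bilinearity and Pinsker's inequality (their Proposition 3). For three players, they report a game with $\epsilon=0$, zero regret and NashGap $1/2$ (their Remark 7). Their bounds for $n$ players contain an additional measured term for correlation among the opponents (their Propositions 6 and 8). We split the gain from a deviation in the same way as these two papers.

The bilinearity step is the classical one from zero-sum games (Zinkevich et al., 2007), and Gibson (2013) uses it in general-sum games. That correlation can go undetected off the path of play is familiar from self-confirming equilibrium (Fudenberg and Levine, 1993). We also borrow two standard devices. One is to evaluate an $\ell_1$ distance against its sign function. The other is to let a regret minimizer follow a script, with a no-regret fallback (see Monnot and Piliouras, 2017).

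### 1.2 Main Contribution

We prove (1) on a class of trees that we call *rigid*. On such a tree, a deviating player cannot influence the sign of the error made by averaging the opponents separately. This observation replaces the entropy lemma and the entire passage through normal form. It also removes the need for Li and Huang's additional term on these trees.

We then show that (1) fails on every tree that is not rigid, for suitable utilities and chance probabilities. So although our theorem falls short of the printed statement, it cannot be extended to any further tree. The converse is not used in proving the bound.

For two players, our argument reduces to Li and Huang's, and we claim no simplification there. To our knowledge, the common proof for all rigid trees and the converse are new.

## 2 Preliminaries

We use the model of Sychrovský et al. (2025), which is based on factored-observation stochastic games (Kovařík et al., 2022), unrolled into a tree of histories.

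### 2.1 Games

A **game tree** is a finite tree of histories with players $1,\dots,n$ and a set $\mathcal Z$ of **terminals**. At each non-terminal history, the players choose actions simultaneously, chance chooses an outcome, and each player receives an observation. A player's **infostate** is their sequence of actions and observations so far. It determines their legal actions, their earlier infostates and actions, and the **time**, meaning the number of steps elapsed. A **decision state** is an infostate with at least two legal actions.

A **game** is a game tree together with chance probabilities and utilities $u_i:\mathcal Z\to\mathbb R$. Put $M=\max_{i,z}|u_i(z)|$ and $\langle f,p\rangle=\sum_z f(z)p(z)$.

A **strategy** $\sigma_i$ gives a distribution over actions at each decision state of player $i$. A profile $\sigma$ reaches $z$ with probability

$$
d(\sigma)(z)=d_c(z)\prod_j d_j(\sigma_j)(z),
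$$

where $d_j(\sigma_j)(z)$ is the product of $j$'s action probabilities on the path to $z$, and $d_c(z)$ is the same product for chance. We write $u_i(\sigma)=\langle u_i,d(\sigma)\rangle$ and

$$
\mathrm{NashGap}(\sigma)=\max_i\max_\beta\,\big[u_i(\beta,\sigma_{-i})-u_i(\sigma)\big],
$$

where $\beta$ ranges over the strategies of player $i$.

A **scenario** $\omega$ fixes an action at every decision state and an outcome of every chance move. It leads to a terminal $z(\omega)$. No path visits an infostate twice, so $d(\sigma)$ is the law of $z(\omega)$ when the entries of $\omega$ are drawn independently according to $\sigma$ and chance.

### 2.2 Regret Minimization

Let $\psi^T=(\sigma^t)_{t=1}^T$ be a sequence of profiles, and let $\mathbb E_t$ denote the average over $t$. The largest **external regret** is

$$
R^T=\max_i\max_\beta\sum_{t=1}^T\big[u_i(\beta,\sigma^t_{-i})-u_i(\sigma^t)\big].
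$$

Counterfactual regret minimization (CFR) keeps a player's external regret $\mathcal O(\sqrt T)$ against any sequence of opponent strategies (Zinkevich et al., 2007).

At each decision state, the **average strategy** $\overline\sigma^T_j$ averages the $\sigma_j^t$, weighted by $j$'s own contribution to reaching that state. The resulting ratios telescope along each path, so

$$
d_j(\overline\sigma_j^T)=\mathbb E_t\,d_j(\sigma_j^t). \tag{2}
$$

### 2.3 Marginalizability

The sequence $\psi^T$ gives two distributions over terminals,

$$
\overline d=\mathbb E_t\,d(\sigma^t)\qquad\text{and}\qquad\mu=d(\overline\sigma^T).
$$

**Definition 1** (Sychrovský et al., 2025). The sequence $\psi^T$ is **$\epsilon$-extensive-form marginalizable** ($\epsilon$-EFM) if $\mathbb I(\psi^T):=D_{\rm KL}(\overline d\,\|\,\mu)\le\epsilon$.

Logarithms are natural. The only outside result needed for the bound is **Pinsker's inequality**: any distributions $p,q$ on a finite set satisfy $\|p-q\|_1\le\sqrt{2D_{\rm KL}(p\|q)}$ (Cover and Thomas, 2006, Lemma 11.6.1).

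## 3 The Marginalizability Bound

We first describe the class of trees, and then state the bound and its converse.

### 3.1 Rigid Trees

Marginalizability sees only the moves that are actually played. A deviation could bring other moves of the opponents into play and expose correlation between them. This requires at least two opponents to move.

Fix a player $i$. The **record** of a terminal $z$ is the set of pairs (decision state, action) of $i$'s opponents on the path to $z$.

**Definition 2.** A game tree is **rigid** if, for every player $i$ and all scenarios $\omega,\omega'$ that differ only in $i$'s actions, the records of $z(\omega)$ and $z(\omega')$ either are equal or each involve at most one player.

### 3.2 Distance to a Nash Equilibrium

**Theorem 1.** *In any game on a rigid tree, every $\epsilon$-EFM sequence $\psi^T$ satisfies*

$$
\mathrm{NashGap}(\overline\sigma^T)\le R^T/T+2M\sqrt{2\epsilon}.
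$$

*In particular, (1) holds whenever regret is $\mathcal O(\sqrt T)$.*

The proof is in Appendix A. The next result, proved in Appendix B, shows that rigidity is necessary.

**Theorem 2.** *On every tree that is not rigid, there are chance probabilities, utilities with $M=1$, and regret minimizers with worst-case regret $\mathcal O(\sqrt T)$ whose self-play satisfies*

$$
R^T=0\qquad\text{and}\qquad\mathrm{NashGap}(\overline\sigma^T)\ge2\sqrt{2\,\mathbb I(\psi^T)}+\tfrac1{12}
$$

*for every $T$ divisible by $24$.*

Thus (1) holds for all games on a given tree if and only if the tree is rigid.

## 4 Examples

### 4.1 Normal-Form Games

Every $n$-player normal-form game has a rigid tree, since changing one player's action leaves the other actions unchanged. The same is true if chance first deals private types, as in a sealed-bid auction.

The proof of Theorem 1 allows $\mathbb E_t$ to be any weighted average. Weighting pure profiles by an arbitrary joint distribution recovers the normal-form theorem in Appendix A.1 of Sychrovský et al. (2025), with the coarse correlated equilibrium gap in place of $R^T/T$.

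### 4.2 Extensive-Form Games

**Two players.** Every two-player tree is rigid, because no record involves two opponents. More generally, an $n$-player tree is rigid if at most two players make decisions on each path. Indeed, if two opponents of $i$ decide on a path, then $i$ does not, and changing $i$'s actions leaves that path intact.

**Three players.** Suppose player 1 either ends the game or lets players 2 and 3 each choose a bit. This tree is not rigid. Let player 1 always end the game, while the others alternate between the plans $01$ and $10$. Then $\mathbb I(\psi^T)=0$. Yet for even $T$, the mixed strategies of this sequence have total correlation $\ln2$. The lemma in Appendix A.2 of Sychrovský et al. (2025) asserts that the two quantities can be made equal, and this is where their proof breaks.

The tree of three-player Leduc poker is not rigid either, because the opening action changes the infostates at which the other two players act. Theorem 2 does not decide whether (1) holds for the actual payoffs and deal of that game. It also has no bearing on directly measured NashGaps.

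## 5 Conclusion

The marginalizability bound holds for all games on a tree exactly when the tree is rigid. On such a tree, a deviation cannot increase the $\ell_1$ distance between joint and separately averaged play, and Pinsker's inequality does the rest.

**Future Work.** On an arbitrary tree, the bound holds if $n$ further sequences are also marginalizable; see the remark in Appendix A. It would be useful to know whether penalizing their divergences improves meta-learning in multiplayer games.

## A Proof of Theorem 1

Fix a player $i$ and a deviation $\beta$. Let $\overline d'=\mathbb E_t\,d(\beta,\sigma^t_{-i})$ and $\mu'=d(\beta,\overline\sigma^T_{-i})$. By the definition of regret, $\langle u_i,\overline d'-\overline d\rangle\le R^T/T$. The gain from deviating is therefore

$$
\langle u_i,\mu'-\mu\rangle\le R^T/T+M\|\mu'-\overline d'\|_1+M\|\mu-\overline d\|_1. \tag{3}
$$

By (2), $\mu'(z)-\overline d'(z)=d_c(z)\,d_i(\beta)(z)\,e(z)$, where

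$$
e(z)=\prod_{j\ne i}\mathbb E_t\,d_j(\sigma^t_j)(z)-\mathbb E_t\prod_{j\ne i}d_j(\sigma^t_j)(z).
$$

The number $e(z)$ depends only on the record of $z$, and it is zero if that record involves at most one player. By rigidity, $e(z(\omega))$ does not depend on $i$'s actions in $\omega$. So for $h=\operatorname{sign}e$, the expectation $\langle h,d(\sigma)\rangle$ does not depend on $\sigma_i$. Applying this to $\overline\sigma^T$ and to each $\sigma^t$, and then using Pinsker's inequality, we get

$$
\|\mu'-\overline d'\|_1=\langle h,\mu'-\overline d'\rangle=\langle h,\mu-\overline d\rangle\le\|\mu-\overline d\|_1\le\sqrt{2\epsilon}.
$$

Substituting into (3) proves the theorem. ∎

**Remark.** For two players $e=0$, and (3) gives Li and Huang's bound. Inequality (3) itself does not use rigidity. Hence the conclusion of Theorem 1 holds on any tree if, in addition, each sequence $(\beta_i,\sigma^t_{-i})_{t=1}^T$ is $\epsilon$-EFM, where $\beta_i$ is a best response to $\overline\sigma^T_{-i}$. One applies Pinsker's inequality to both norms in (3).

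## B Proof of Theorem 2

We first find three binary decisions that witness the failure of rigidity. They fall into three cases, and we give a counterexample for each.

### B.1 Reduction to Three Decisions

Take $i,\omega,\omega'$ violating Definition 2, with the record of $z(\omega)$ involving at least two players. Change $\omega$ into $\omega'$ one decision state at a time, and consider the first step that changes the record. Replacing $\omega,\omega'$ by the two ends of this step, we may assume that they differ at a single decision state $s$ of player $i$. Their terminals differ, so both paths visit $s$.

If the record of $z(\omega)$ is contained in that of $z(\omega')$, exchange the two scenarios. Now the record of $z(\omega)$ involves at least two players and contains a pair $(s',a)$ that the other record lacks. Both scenarios prescribe $a$ at $s'$, so the path of $\omega'$ does not visit $s'$. Choose a decision state $s''$ on the path of $\omega$ that belongs to neither $i$ nor the owner of $s'$.

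At each of $s,s',s''$, label the action of $\omega$ by $0$ and one other action by $1$, using the action of $\omega'$ at $s$. Rename the states $s_1,s_2,s_3$ in nondecreasing order of time, and call their owners $1,2,3$. For $v\in\{0,1\}^3$, let $z(v)$ be the terminal reached by playing $v_k$ at $s_k$ and following $\omega$ elsewhere. Then:

- The path to $z(000)$ visits all three states, and the path to some $z(v)$ does not.
- We have $z(v)=z(v')$ exactly when $v_k=v'_k$ for every $s_k$ on the path to $z(v)$.
- By the time order, whether $s_k$ is visited depends only on $v_1,\dots,v_{k-1}$. In particular, $s_1$ is always visited.

We claim that, after relabeling, the path to $z(000)$ still visits all three states and one of the following holds.

- **(A)** The terminal $z(1v_2v_3)$ depends on at most one of $v_2,v_3$.
- **(B)** The states $s_1,s_2$ are always visited, and $s_3$ is visited exactly when $v_1v_2\in\{00,11\}$.
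- **(C)** The states $s_1,s_2$ are always visited, and $s_3$ is visited exactly when $v_1v_2\in\{00,01,11\}$.

If $s_2$ is not visited when $v_1=1$, we have (A). Otherwise $s_1,s_2$ are always visited, and $s_3$ is visited exactly when $v_1v_2$ lies in some nonempty proper subset $Q$ of the square $\{0,1\}^2$. Some edge of the square has exactly one end in $Q$. The time order is no longer needed, so we may exchange players 1 and 2 and their action labels to arrange that $00\in Q$ and $10\notin Q$. If $11\notin Q$, we have (A). If $11\in Q$, we have (B) or (C).

### B.2 The Counterexamples

Let chance follow $\omega$. Player 1 **wins**, with utility $1$, at the terminals $z(w)$ for $w$ in the set $W$ below, and has utility $-1$ at every other terminal. All other players have utility $0$. The players repeat the listed cycle of vectors $v$ and follow $\omega$ at all other decision states. Let $T$ be divisible by $24$, so that play consists of whole cycles.

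| Case | $W$ | Cycle | Winning probability under $\overline\sigma^T$ | After player 1 deviates to $v_1=0$ | $\mathbb I(\psi^T)$ |
|---|---|---|---|---|---|
| A | 000 | 101, 110 | $0$ | $1/4$ | $0$ |
| B | 000 | 000, 001, 010, 010, 101, 101, 110, 111 | $1/8$ | $1/4$ | $0$ |
| C | 000, 011, 110 | 101, 110, 111 | $2/9$ | $5/9$ | $\frac13\ln\frac98$ |

**Regret.** Every winning path visits all three states. So an arbitrary pure strategy of player 1 reaches $z(w)$ only if it plays $w_1$ at $s_1$ and the opponents play $w_2w_3$.

In (A), the opponents never play $00$, so no strategy ever wins. In (B), they play $00$ once per cycle, and player 1 wins that round. In (C), they play $01$, $10$ and $11$ once each. A strategy with action $0$ at $s_1$ can then win only against $11$, and one with action $1$ only against $10$. Player 1 already wins once per cycle.

Thus no pure strategy gains over a whole cycle, and neither does any mixture of pure strategies. The other players have zero regret, so $R^T=0$.

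**Marginalizability.** By (2), $\mu$ is the law of $z(v)$ when the bits $v_k$ are independent and have their frequencies in the cycle.

In (A), $v_1=1$ and the other two bits are fair. The terminal depends on at most one of them, so $\overline d=\mu$.

In (B), all three bits are fair. Since $z(010)=z(011)$ and $z(101)=z(100)$, the cycle gives the same terminal distribution as a uniform $v$. Again $\overline d=\mu$.

In (C), $v_1=1$ and each other bit equals $1$ with frequency $2/3$. On the terminals $z(100)=z(101)$, $z(110)$ and $z(111)$, we have

$$
\overline d=\left(\tfrac13,\tfrac13,\tfrac13\right),\qquad\mu=\left(\tfrac13,\tfrac29,\tfrac49\right).
$$

Hence $\mathbb I(\psi^T)=\frac13\ln\frac98<\frac1{24}$.

**NashGap.** Because winning paths visit all three states, $z(v)$ is winning exactly when $v\in W$. The independent bits above therefore give the winning probabilities in the table. The deviation gains twice their difference, namely $1/2$, $1/4$ and $2/3$ in the three cases. In (A) and (B) the divergence is zero. In (C),

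$$
2\sqrt{2\,\mathbb I(\psi^T)}<\frac1{\sqrt3}<\frac7{12}=\frac23-\frac1{12}.
$$

The claimed inequality follows in each case.

**Regret minimizers.** Let each player follow the cycle until their own external regret exceeds $16$, and then switch permanently to a fresh run of CFR. One round adds at most $2$ to the regret, so against arbitrary opponents this algorithm has regret at most $18+\mathcal O(\sqrt T)$. In self-play, complete cycles contribute no positive regret and an incomplete cycle contributes at most $14$. No player ever switches, and the algorithms produce the sequence above. ∎

**Remark.** Deterministic chance is only a convenience. Give chance full support, with probabilities close to those above. Let $\gamma=\min_{w\in W}d_c(z(w))$, and change the utility of each winning terminal $z$ to $-1+2\gamma/d_c(z)$. Then $M=1$, and every difference of expected utilities is multiplied by $\gamma$, which is close to $1$. For fixed strategies, $\mathbb I(\psi^T)$ is linear in $d_c$. So the regret remains zero and the strict violation persists.
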